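# A Dichotomy for Multi-Valued Model Checking over Classes of Finite De Morgan Algebras Closed under Subalgebras or Homomorphic Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model checking of linear-time properties when the algebra of truth values is only known to lie in a class K of finite De Morgan algebras. Specifications are LTL formulae with residual implication, the crisp test Δ, and variables for unknown truth values. Suppose that K is closed under De Morgan subalgebras, or is closed under De Morgan homomorphic images, or that its posets of join-irreducibles omit some product 2×n. We prove that the problem is then either decidable and reducible to classical ω-regular model checking, or Π⁰₁-hard and not so reducible. The first case occurs exactly when K is locally finite in the signature with implication and omits four explicit patterns. Equivalently, its posets are built by two constructions nested to bounded depth. No effectiveness assumption on K is needed. A verification algorithm and illustrative examples are given.

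## 1. Introduction

Multi-valued model checking replaces the two classical truth values by a lattice, in order to reason about incomplete or conflicting information [3, 5, 15]. Li, Droste and Lei [17] developed its linear-time theory over De Morgan algebras, taking the residual implication as a primitive connective. They showed that, for a given finite algebra l, verification reduces to one classical check for each join-irreducible element of l. They proposed an extension to multi-valued LTL as future work.

Their reduction depends on l, but a designer may know only the general shape of the algebra. For instance, l may be a product of chains, with one factor for each source of information, while the number of sources and their precision are left open. A specification should then hold over every algebra of that shape. This asks for infinitely many classical checks, and we ask when a single one can replace them.

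We answer this question for all classes of finite algebras closed under De Morgan subalgebras, for all such classes closed under De Morgan homomorphic images, and for all such classes whose posets of join-irreducibles omit some 2×n (Theorem 7). The first condition allows one to discard unused truth values, as is done throughout [17]. The second allows one to identify truth values. The third covers, among others, every class whose posets have bounded height. In these cases, reducibility to classical model checking is equivalent to decidability, and both have an explicit criterion. Our logic contains the crisp test Δ, which makes the inclusion relation of [17] available inside formulae.

The closest earlier results treat particular classes. Temporal logics over linear orders of values are decidable [2, 7]. So is LTL×S5 [9], which corresponds to Boolean algebras. The product of LTL with the difference operator is undecidable [13].

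A classification faces two further difficulties. First, a class containing a hard pattern also contains other algebras, in which a formula may describe a spurious computation. We therefore simulate counter machines using a measure of length that need only be correct up to a polynomial. Second, an arbitrary class comes with no effective description. We obtain one from a structure theorem and a well-quasi-ordering.

Section 2 collects preliminaries, and Section 3 states the problem and the main theorem. Section 4 gives the verification method, and Section 5 the obstructions to it. Section 6 proves the dichotomy. Examples and conclusions follow in Sections 7 and 8. Two longer proofs are placed in the appendices.

## 2. De Morgan algebras and posets: some preliminaries

All algebras are finite and satisfy 0≠1. Every finite De Morgan algebra has a residual implication a→b = ⋁{c | a∧c≤b}. The words *subalgebra* and *homomorphic image* refer to ∧, ∨, ¬, 0, 1 only. An embedding is *full* if it also preserves →.

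**Definition 1.** A class K is *locally finite* if, for each k, the sets generated by k elements of its members under ∧, ∨, ¬, → have bounded size.

An *involutive poset* is a finite poset P with an order-reversing involution g. Its upsets form a De Morgan algebra, in which

¬U = P∖gU and U→V = P∖↓(U∖V).

Every finite De Morgan algebra arises in this way from its join-irreducibles [6], and we identify algebras with their posets. Nonempty g-closed subposets give homomorphic images. Monotone surjections commuting with g give subalgebras.

Such a surjection f is a *reduction* if f(↑x)=↑f(x) for all x. Its image is then a *reduct* of P, and f⁻¹ is a full embedding. An equivalence on P is *stable* if g permutes its classes and ↓C is a union of classes for each class C (cf. [22]). Since P is finite, the quotient by a stable equivalence is a poset, and it is a reduct of P.

A set is *convex* if it contains every point between two of its points. Equivalently, it is a difference of two upsets, which we use as its code. A *set expression* is built from Boolean operations, ↑, ↓ and g.

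**Lemma 2.** *The values of set expressions on convex sets are Boolean combinations of terms in their codes. Equality of two such values is a quantifier-free condition on the codes.*

**Proof.** A Boolean combination of upsets is a union of differences U∖V. Now use ↓(U∖V)=P∖(U→V), gU=P∖¬U and ↑=g↓g, and note that U∖V is empty iff U≤V. □

We write X∥Y if no point of X is comparable with a point of Y. *Connected* and *component* refer to the comparability graph, and *co-connected* refers to its complement. The ordinal sum is denoted by ⊕.

**Definition 3.** We use the following patterns of length n.

1. A *standard example* consists of points aᵢ, bᵢ whose only strict relations are aᵢ<bⱼ for i≠j.
2. A *ladder* consists of points zᵢ with zᵢ<zⱼ iff j≥i+2.
3. A *tower* is an ordinal sum of n co-connected posets, each with at least two points. A *convex tower* in P is a tower that is convex in P.
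4. A *rail* X⇝Y consists of disjoint increasing chains (xᵢ), (yᵢ), with xᵢ<yⱼ iff i≤j and no yⱼ below any xᵢ. It is a copy of 2×n.
5. A *double rail* consists of rails Y⇝X⇝Z. A *fork* consists of rails X⇝Y and X⇝Z with Z∩↓Y=∅.
6. A *railed tower* is a tower of incomparable pairs {xᵢ,x′ᵢ} together with a rail (xᵢ)⇝Y.
7. A *comb* consists of an antichain (tᵢ) and points cᵢ with cᵢ≤tⱼ iff i≤j.

A class *omits* a pattern if, for some n, no member contains that pattern with length n. Otherwise it contains *long* patterns of this kind. Because of g, a pattern is omitted iff its order dual is omitted.

Below, "bounded" means bounded in terms of K and any parameters already fixed. We often use Ramsey's theorem to make a long sequence of tuples *homogeneous*, so that the relations between its i-th and j-th tuples depend only on the order of i and j.

A *tree-model* of a graph, with k labels and depth h, is a rooted tree whose leaves are the vertices. All leaves have depth h and carry one of k labels. Adjacency depends only on the two labels and the depth of the least common ancestor. A class of graphs has *bounded shrub-depth* if k and h can be chosen uniformly [11]. We use the following result of Mählmann [18, Theorem 1.6].

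**Theorem 4.** *A class of graphs has bounded shrub-depth iff, for some t, it excludes all the following induced subgraphs.*

1. *The half-graph on a₁,…,aₜ, b₁,…,bₜ, with edges aᵢbⱼ for i≤j, after any complementations within or between its two sides.*
2. *The disjoint union of t paths on t vertices, after any complementations within or between layers. The j-th layer consists of the j-th vertices of the paths.*

We also use standard facts about better-quasi-orders (bqos) [8, 21]. Finite quasi-orders are bqos. Bqos are closed under finite unions, finite products, finite sequences ordered by embedding, and downsets ordered by inclusion. A quasi-order is a bqo if it has a map h into a bqo such that h(a)≤h(b) implies a≤b. Every bqo is a well-quasi-order (wqo), and every wqo is a finite union of directed downsets.

## 3. Linear-time properties over a class of algebras

Formulae are generated from classical atomic propositions e∈AP and multi-valued variables p by

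φ ::= e | p | 0 | 1 | φ∧φ | φ∨φ | ¬φ | φ→φ | Δφ | ○φ | φ U φ.

They are evaluated on a trace in (2^AP)^ω, together with a valuation that gives each variable a value in l at each time. We put Δa=1 if a=1, and Δa=0 otherwise. The operator ○ refers to the next time, and

[φ U ψ](t) = ⋁_{s≥t} ([ψ](s) ∧ ⋀_{t≤r<s} [φ](r)).

The operators ◇ and □ are derived as usual.

**Definition 5.** A trace *violates* φ over K if [φ](0)≠1 for some l∈K and some valuation. For a finite classical transition system TS, write TS ⊨_K φ if no trace of TS violates φ. The problem MC(K) is to decide this relation, given TS and φ.

We say that MC(K) *reduces to classical model checking* if, for every φ, there is a classical ω-regular property Ω_φ such that, for all finite TS,

TS ⊨_K φ iff Traces(TS) ⊆ Ω_φ.

Multi-valued transition systems with unknown weights are a special case. Name each transition by an atom e and its weight by a variable pₑ, treating initial weights as transitions. The trace inclusion of [17] holds for all choices of weights iff the underlying classical system satisfies

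□⋀ₑ (Δ(pₑ↔○pₑ) ∧ (e→pₑ)) → φ.

**Definition 6.** An involutive poset P is a *k-sum* if it is partitioned into g-closed *pieces* and has a colouring with at most k colours such that:

- each colour is convex within each piece;
- if a point of colour a is below a point of colour b in another piece, then every point of colour a is below every point of colour b.

It is a *k-stack* if P is a disjoint union A∪gA, where A is partitioned into *rows* A₀,…,A₂ₘ and has a monotone map π to a poset J with at most k points, such that:

- π maps every even row isomorphically onto J;
- for x∈Aᵢ and y∈Aⱼ with i≠j, we have x≤y iff i<j and πx≤πy;
- for x,y∈A, the order relation between x and gy depends only on πx and πy.

The pieces of the stack are the sets Aᵢ∪gAᵢ for odd i. Pieces may be empty.

Let D(k,0) consist of the involutive posets with at most two points. Let D(k,d+1) consist of the k-sums and k-stacks with pieces in D(k,d). A class has *finite depth* if it is contained in some D(k,d).

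**Theorem 7.** *Let K be a class of finite De Morgan algebras satisfying at least one of the following conditions.*

- *(C1) K is closed under subalgebras.*
- *(C2) K is closed under homomorphic images.*
- *(C3) K omits rails.*

*Then the following statements are equivalent.*

1. *MC(K) is decidable.*
2. *MC(K) reduces to classical model checking.*
3. *K is locally finite and omits standard examples, ladders, convex towers and double rails.*
4. *K has finite depth.*

*If they fail, then MC(K) is Π⁰₁-hard.*

## 4. The verification over classes of finite depth

Conditions (C1)–(C3) are not needed in this section. An *r-colouring* is a partition into at most r labelled convex sets. For coloured posets, write P′≼P if there is a colour-preserving reduction of P onto P′.

**Proposition 8.** *For all k, d and r:*

1. *every r-coloured member of D(k,d) has a coloured reduct in D(k,d) whose size is bounded by a computable function of k, d and r;*
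2. *the r-coloured members of D(k,d) form a bqo under ≼.*

**Proof.** We use induction on d, for all r together. The case d=0 is clear.

*Sums.* Combine the given colouring with the colouring of the sum. Call (a,b) *complete* if every a-point is below every b-point.

For (1), reduce each piece onto one of boundedly many coloured posets. Identify points with the same image in the same poset. This equivalence is stable: a relation inside a piece is transferred by the reductions, and a relation between pieces belongs to a complete pair. The quotient is a k-sum of boundedly many bounded pieces.

For (2), let P and P′ have the same colours and complete pairs. Suppose that a map reduces each piece of P onto a piece of P′ and hits every piece. By the same two cases, it is a reduction.

Such a map exists if the sequence of pieces of P′ embeds in that of P, and every piece of P reduces onto some piece of P′. The second condition says that N(P′)⊆N(P), where N(P) is the downset of coloured members of the preceding level having no piece of P as a reduct. The closure properties of bqos give (2).

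*Stacks.* Each fibre of π is the ordinal sum of its intersections with the rows. Within a fibre, a colour therefore fills all rows strictly between the first and last rows that it meets. The same holds in gA.

We can thus set aside at most 8kr odd rows so that, on each remaining interval of rows, the colours of x and gx depend only on πx. These intervals begin and end with even rows. Add the fibres of π and their g-images to the colouring of each piece.

The following operations define stable equivalences and produce k-stacks.

- Replace a piece by a coloured reduct.
- Collapse an interval of rows with even ends onto J by π, and do the same in gA.

For the second operation, the last row of the interval supplies the required points above, and the first row supplies those below.

Collapsing all the remaining intervals and reducing the pieces set aside proves (1). For (2), describe a coloured stack by finitely many data, the pieces set aside, and the sequence of pieces in each interval. If one description is componentwise below another, the two operations give a reduction: each unused piece is collapsed together with its neighbouring even rows. □

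**Theorem 9.** *If K has finite depth, then K is locally finite, and MC(K) is decidable and reduces to classical model checking.*

**Proof.** Any r upsets determine a 2ʳ-colouring. Hence Proposition 8(1) gives local finiteness.

Let K⊆D(k,d), and let K\* consist of the reducts of members of K that lie in D(k,d). Full embeddings preserve the values of formulae, so K and K\* have the same violating traces. Membership in D(k,d) is decidable. Within D(k,d), the complement of K\* is upward closed, and so has finitely many minimal elements. Thus membership in K\* is decidable.

*Register systems.* A register system has finite control and finitely many registers with values in an algebra. Each transition reads a letter and tests a quantifier-free condition on the old and new register values.

To recognize violations of φ, keep the current value of every subformula in a register. Check the equations for the connectives, including

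[ψ U χ](t) = [χ](t) ∨ ([ψ](t) ∧ [ψ U χ](t+1)),

and check that [φ](0)≠1. Following [20], require infinitely many *checkpoints*. For consecutive checkpoints t<t′, use further registers to check that

[ψ U χ](t) ≤ ⋁_{t≤s<t′} [χ](s).

No point of the poset can then postpone χ forever, so the registers hold the true values. Conversely, the true values admit such checkpoints because the algebra is finite.

In a finite algebra, a successful run repeats a checkpoint configuration. It can also be required to repeat a state of TS, or a suffix of an ultimately periodic input. Let L be the set of words u#v, with v nonempty, such that in some member of K\* the word u leads to a checkpoint configuration and v leads back to it. Then the ultimately periodic violating traces are exactly the words uv^ω with u#v∈L. Moreover, a finite TS with a violating trace has an ultimately periodic one. By storing the repeated configuration, a register system on finite words accepts L.

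*Reduction.* Regard the algebra as part of a configuration. Order configurations with equal control state by full embeddings that preserve the registers. By Proposition 8 this is a wqo, so it is a union of directed downsets I₁,…,Iₛ.

The configurations reached by a word w form an upward closed set. So do those from which a word w′ is accepted. These two sets intersect iff some Iⱼ meets both. Hence L has at most 2ˢ residuals and is regular.

We now argue as in [4]. Let B be the union of the languages SE^ω, where S and E are syntactic classes of nonempty #-free words for L, with SE⊆S, EE⊆E and S#E⊆L. Every ultimately periodic word in SE^ω has the form uv^ω with u∈S and v∈E, since two cuts of its factorization have equal suffixes. Conversely, u#v∈L implies uvⁿ#vⁿ∈L, and some vⁿ has an idempotent class.

Thus the ultimately periodic words in B are exactly the ultimately periodic violating traces. A nonempty ω-regular language contains an ultimately periodic word, so we may take Ω_φ to be the complement of B.

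*Decidability.* Form the finite-word register system for the product with TS, and use backward reachability [1]. Suppose that a configuration has a successor which reduces onto a given configuration c. Colour its poset by its registers and by the fibres of that reduction. Proposition 8(1) gives a reduct in K\*, of computably bounded size, which still has a successor reducing onto c.

We can therefore compute a finite basis of the predecessors of an upward closed set from a finite basis of that set. The same proposition gives a basis of the accepting configurations. Algorithm 1 terminates because the configurations form a wqo. □

---

**Algorithm 1** (Model checking over a fixed class K of finite depth)

Input: a finite transition system TS and a formula φ.

Output: true if TS ⊨_K φ, and false otherwise.

1. Construct the finite-word register system for TS and φ.
2. Let F be a finite basis of its accepting configurations.
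3. Compute a finite basis F′ of the predecessors of ↑F.
4. If F′⊈↑F, put F:=F∪F′ and return to step 3.
5. Return true iff no element of F has the initial control state.

---

## 5. Rulers and undecidability

Conditions (C1)–(C3) are assumed in this section only where stated.

### 5.1. Computing with inexact lengths

**Definition 10.** A *ruler* for K is an existential formula R(x̄,ȳ) in the signature ∧, ∨, ¬, →, 0, 1, together with an integer D≥2, such that:

- members of K contain arbitrarily long R-paths;
- if two R-paths in a member of K have the same endpoints, and have m and n steps, then n+2≤(m+2)^D.

Parameters are coordinates that R leaves unchanged.

**Theorem 11.** *If K has a ruler, then MC(K) is Π⁰₁-hard and does not reduce to classical model checking.*

**Proof.** Consider nondeterministic programs that guess and copy register values and test quantifier-free conditions. Take the control graph as TS, with an atom e for each instruction and a loop at the halting instruction. Using Δ and ○, express the instruction e by a crisp formula θₑ. The program can halt in some member of K iff TS fails

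¬(□⋀ₑ(e→θₑ) ∧ ◇halt).

In particular, there is a formula violated by α^m β^n γ^ω exactly when two R-paths with m and n steps have common endpoints. If Ω_φ existed for this formula, the corresponding words α^m β^n would form a regular language. This language contains every αⁿβⁿ, and pumping the letters β contradicts Definition 10.

For undecidability, we first make the distortion linear. Fix a starting tuple o. For a reachable tuple a, let |a| be two plus its distance from o. A *loop over a* moves a pointer along an R-path from o to a. It executes its body twice at the start and once at each step. The number of executions lies between |a| and |a|^D.

Define a relation R′ from (o,a) to (o,c) by a program. Run 2D nested loops over a. At every execution of the innermost body except the first two, advance another pointer, which starts at o and must end at c. If there are N executions, then

|a|^{2D} ≤ N ≤ |a|^{2D²} and |c| ≤ N ≤ |c|^D.

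Hence |a|²≤|c|≤|a|^{2D²}. Each R′-step therefore increases log₂log₂|·| by at least 1 and at most some integer E≥2. So two R′-paths with common endpoints have lengths within a factor E. Long R′-paths are obtained by running all loops along one long R-path.

From now on use R′, with a guessed starting point o′. Let ‖a‖ be the least number of vertices on a path from o′ to a, and put λ(a)=log_E‖a‖. A loop over a now executes once per vertex, so between ‖a‖ and E‖a‖ times.

The test Product(a,b,c) runs nested loops over a and b, and traverses a path from o′ to c with one vertex for each execution. If it succeeds, then

|λ(c)−λ(a)−λ(b)| ≤ 2.

To simulate a two-counter machine, guess a *unit* u and represent zero by o′. Increment a counter a by guessing c with Product(a,u,c). Decrement it by guessing c with Product(c,u,a). The zero test is a=o′.

Also keep a clock, initially o′. At each machine step, loop over the clock and traverse E⁵ vertices per execution to obtain its new value. This increases λ of the clock by at least 4. On halting, require the clock to equal u.

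If the simulation halts after T≥1 steps, then λ(u)≥4T. Let n be the number of increments minus the number of decrements of a counter at some moment. Its representative a satisfies

|λ(a)−nλ(u)| ≤ 2T < λ(u).

Since λ(a)≥0, we get n≥0. If a=o′, we get n=0. So the simulated computation is genuine.

Conversely, a halting computation of length T is simulated on any sufficiently long R′-path. Take its vertex number E^{5T} as the unit, and its vertex number E^{5Tn} for the counter value n. □

### 5.2. Walks and patterns

Fix a tuple of set expressions, regarded as a map on tuples of sets, and designate some coordinates. A *walk* is a sequence of tuples of convex sets obtained by iterating this map, such that at each step no designated coordinate loses a point and at least one gains a point. A class *has long walks* if one such map has arbitrarily long walks in its members.

By Lemma 2, a class with long walks is not locally finite. It also has a ruler, because the endpoints of a walk determine its length.

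For an involutive poset Q, let Γ(Q) be the graph on Q×{0,1} with the following edges:

- (x,0)(y,0), for distinct comparable x and y;
- (x,0)(x,1), for all x;
- (x,1)(gx,1), for x≠gx.

**Lemma 12.** *Suppose that K has no long walks. For each h, the graphs Γ(Q), where Q is a g-closed subset of height at most h of a member of K, have bounded shrub-depth.*

**Proof.** A subset of Q is a union of h antichains, which are convex. So vertex sets of Γ(Q) can be stored in boundedly many convex sets, and the neighbourhood operator N is given by set expressions. We find walks in both graphs of Theorem 4.

The first graph provides T={t₁,…,tₙ} and a set H whose neighbourhoods in T are final segments, including all the proper nonempty ones. Let T₀ and T₁ be the points with even and odd index. The map

S ↦ S ∪ ⋃_{p=0,1} (T ∩ N(H∖N(Tₚ∖S)))  (∗)

sends {tᵢ,…,tₙ} to {tᵢ₋₁,…,tₙ} for i≥3.

In the second graph, restrict attention to two paths (uⱼ) and (vⱼ). Apart from uⱼ and vⱼ, the vertices adjacent to exactly one of them are u_{j±1} and v_{j±1}. Thus the current pair and the set of visited vertices determine the next pair by set expressions. □

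**Lemma 13.** *If K has no long walks and omits standard examples, then it omits combs.*

**Proof.** Take a long comb. Call i<j<k<l *alternating* if some point is below tⱼ and tₗ, but not below tᵢ or tₖ. By Ramsey's theorem, assume that no quadruple is alternating or that all are.

In the first case, the points of the convex set H=↓tₙ∖↓t₁ lie below final segments of the antichain. Then (∗), with ↑ and ↓ in place of N, gives a long walk.

In the second case, choose a witness x for every quadruple. By Ramsey's theorem again, whether x≤tₚ for another index p depends only on which of the five remaining intervals contains p. Call one of the four positions a *step* if the truth values on its two sides differ. Call it a *spike* if they agree but differ from its own value.

The truth value changes at least three times. So there are two spikes, or a spike and a step, or two steps of opposite directions. A spike with value false gives a long standard example as its index varies. Hence all spikes have value true.

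Let the two chosen positions vary over disjoint long intervals, with the other two fixed. Write x(p,q) for the witness at the p-th and q-th indices of these intervals. With two spikes, the points x(p,p) and x(p,p+1) form a long induced path with points tᵢ. In the other cases, the points x(p,p) form a large half-graph with points tᵢ.

In every case the selected witnesses form an antichain, since the sets of points tᵢ above them are pairwise incomparable under inclusion. This contradicts Lemma 12 and Theorem 4. □

**Lemma 14.** *Suppose that K omits ladders. Every co-connected subset X of a member, with |X|≥2, has a partition into boundedly many sets L₁,…,L_c such that each L₁∪…∪Lᵢ is a downset of X, and each Lᵢ is incomparable with some point of X.*

**Proof.** Take a shortest incomparability path z₀,…,zᵣ from a minimal point to a different maximal point. For j≥i+2, transitivity shows that zᵢ<zⱼ forces zᵢ<zⱼ₊₁ and then zᵢ₊₁<zⱼ₊₁. So the path is a ladder, and r is bounded.

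A point comparable with all zᵢ would be strictly above z₀, then above z₁, and finally above zᵣ. This is impossible. Now partition X by membership in the upsets ↑zᵢ and X∖↓zᵢ, and list the classes by the number of these upsets containing them. □

**Proposition 15.** *If K has no ruler, then it has no long walks and omits standard examples, ladders and convex towers. If K also satisfies (C2), then it omits double rails.*

The proof is given in Appendix A.

## 6. The dichotomy

We first record what the closure conditions contribute.

**Lemma 16.** *If K satisfies (C1) and its members contain two arbitrarily long incomparable chains, then K contains long ladders. In particular, this holds if K satisfies (C1) and contains long rails.*

**Proof.** The upper half of X and the lower half of Y in a rail X⇝Y are incomparable, so it suffices to prove the first statement.

Let A∥B be long chains. By repeated halving, assume that each of the relations x≤gy and x≥gy holds everywhere or nowhere on each of A×A, A×B and B×B. We choose long chains C∥C′ such that x≥gy never holds on C∪C′.

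- If A<gB, take A and B. Indeed, A≥gA or B≥gB would make A and B comparable.
- If A>gB, take gA and gB.
- Otherwise A∪gA is incomparable with B∪gB. Choose C∈{A,gA} not above gC, and C′∈{B,gB} not above gC′.

Extend the order on C∪C′ to a ladder, with C and C′ alternating. Add the mirror relations on g(C∪C′), and take the transitive closure.

The upset ↑g(C∪C′) is disjoint from ↓(C∪C′). So no sequence of old and new relations leads from g(C∪C′) to C∪C′. It follows that the result is an involutive poset inducing exactly the ladder on C∪C′. The identity is a monotone surjection onto this poset, so it belongs to K. □

**Lemma 17.** *Let K satisfy (C2). If it contains long towers, then it contains long convex towers. If it contains long forks or double rails, then it contains long ones with convex chains, and we may delete any points from those chains. If it contains long forks, then it has long walks.*

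**Proof.** Regard a tower as having one part, and a fork or double rail as having its three chains as parts. Each part is convex in the pattern. Divide the indices into ten long intervals, and write Cⱼ for the j-th segment of a part C.

For parts C and C′, at most one j has gC′ⱼ meeting the convex hull of Cⱼ, since the first sequence decreases and the second increases. Some j avoids all nine pairs. Keep any points of these segments, together with their g-images. The resulting poset belongs to K, and the parts are convex in it.

In a fork, keep all xᵢ, the yᵢ with i even, and the zᵢ with i odd. On final segments S of X, alternate the maps

S ↦ X∖↓(Y∖↑S) and S ↦ X∖↓(Z∖↑S).

Starting at an even index, each application adds one point. □

**Theorem 18.** *Suppose that K has no long walks and omits standard examples, ladders, convex towers, double rails, forks and railed towers. Then K has finite depth.*

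The proof is given in Appendix B.

**Proof of Theorem 7.** Let (3′) be statement (3) with "is locally finite" replaced by "has no long walks". Clearly (3) implies (3′).

If K has no ruler, then (3′) holds. Indeed, Proposition 15 gives everything under (C2). Under (C3), double rails are omitted because rails are. Under (C1), the omission of ladders gives (C3) by Lemma 16.

Next, (3′) implies (4) by Theorem 18. Under (C1) or (C3), forks and railed towers are omitted because rails are. Under (C2), they are omitted by Lemma 17.

By Theorem 9, (4) implies (1), (2) and local finiteness. By Theorem 11, each of (1) and (2) excludes a ruler. So all four statements are equivalent to the absence of a ruler, and Theorem 11 gives the hardness assertion. □

## 7. Illustrative examples

**Example 19 (several sources of information).** The poset of a product of finite chains is a disjoint union of g-closed chains. Each chain is a sum of a stack with empty pieces and at most one fixed point. So the class of all these products has finite depth, and Theorem 9 applies to it and to all its subclasses. It contains the five algebras B₂, l₃, l₅, B₂×B₂ and l₃×l₃ of [17]. By contrast, Lemma 16 shows that model checking over the subalgebras of products of two chains is undecidable.

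**Example 20 (interval-valued truth).** Take the pairs a≤b from a finite chain, with ¬(a,b)=(¬b,¬a). The poset is 2×n with its central symmetry. Apart from at most two middle points, it is a stack over a two-element chain. So model checking over these algebras is decidable. Over their subalgebras it is undecidable, again by Lemma 16.

**Example 21 (local finiteness does not suffice).** Let Pₙ be the ordinal sum of n two-element antichains, with an involution reversing the sum. Any r upsets and their negations change membership at boundedly many levels, and collapsing the intervals between those levels is a reduction. So the class is locally finite. It also omits rails. Since it contains long convex towers, its model-checking problem is undecidable.

Now insert one point between every two consecutive antichains. These points serve as the even rows of a stack, and the problem becomes decidable.

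## 8. Conclusions

Under each of (C1)–(C3), we determined when the reduction of multi-valued to classical model checking can be made independent of the algebra. This happens exactly when the problem is decidable at all.

Several ingredients have predecessors. Combs are known obstructions to local finiteness for bi-intuitionistic logics of trees and co-trees [19]. Standard examples are the order-theoretic counterpart of the difference frames of [13]. Undecidability that survives imprecise measurement was proved for timed systems in [14]. A boundary between well-quasi-ordering and undecidability was conjectured for Petri nets with data in [16].

Our results have limits. The decision procedure uses finitely many data about K, and we give no complexity bound. We prove that Ω_φ exists, but not that it can be computed from φ. Our hardness proofs use Δ. Finally, Theorems 9 and 11 and the first part of Proposition 15 hold for arbitrary classes, but we have not proved the dichotomy for classes satisfying none of (C1)–(C3).

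## Appendix A. The proof of Proposition 15

Assume that K has no ruler. Then it has no long walks, so Lemma 12 applies. We exclude the patterns in turn.

We need an observation about tree-models. An edge *crosses* a node if its ends lie below different children of that node.

**Lemma A.1.** *Fix the number of labels and a number r. Among sufficiently many edges uᵢvᵢ crossing one node, there are r for which uᵢ is adjacent to vⱼ for all i and j.*

**Proof.** Assume that all uᵢ have one label and all vᵢ have one label. Make the relation "below the same child" homogeneous. If it related uᵢ to vⱼ for all i<j, it would relate u₂, v₃, u₁ and v₂, a contradiction. The case i>j is symmetric. Hence every pair uᵢ, vⱼ has the given node as its least common ancestor. □

Whenever we use Lemma 12, we add to each label the height of the point in Q. Labels then determine the direction of each comparability.

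### A.1. Standard examples

For disjoint antichains A₀ and B₀, consider the bipartite graph with an edge xy when x∈A₀, y∈B₀ and x<y. By Lemma 12, these graphs have tree-models with a common number k of labels and a common depth h. We let the labels record the side.

*Claim 1. Suppose that an induced subgraph is coloured with n colours, and each vertex has neighbours of exactly the colours other than its own. If n≥2(k(r+1))ʰ, it contains a standard example of length r.*

Put tᵢ=2(k(r+1))^{h−i}. Choose a deepest node v that has at least tᵢ colours below it, where i is its depth. It is not a leaf, and each child has fewer than tᵢ₊₁ colours. Some label a occurs below v with at least (r+1)tᵢ₊₁ colours. Fix a vertex x below v with label a.

At least rtᵢ₊₁ of these colours j are absent from the child containing x. For each, choose xⱼ below v with label a and colour j, and a neighbour yⱼ of x with colour j. Since yⱼ is adjacent to x but not to xⱼ, it lies below the same child as xⱼ. It is adjacent to all vertices with label a below the other children. These pairs occupy at least r children, and one pair from each proves the claim.

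For subsets of A₀ and B₀, write (A′,B′)⊏(A,B) if A′⊆A, B′⊆B, and there are X⊆A and Y⊆B with

X⊆↓Y, B′⊆↑X, A′∩↓Y=∅.

A pair has *nesting d* if it is reached from some (A₀,B₀) by d such steps. This property is preserved by shrinking the pair.

*Claim 2. Pairs with nonempty second component have bounded nesting.*

Let Xᵢ and Yᵢ witness the i-th step. Working backwards, choose a sequence of adjacent vertices y_{d+1}, x_d, y_d, …, x₁, y₁, with xᵢ∈Xᵢ and yᵢ∈Yᵢ for i≤d. Then xᵢ is not adjacent to yⱼ for j<i.

By Lemma A.1, only boundedly many edges of this sequence cross any node. So a long segment below a node has a long subsegment below one child. After h repetitions it would lie below a leaf. This bounds d.

Now suppose that K contains long standard examples. Choose the largest d for which pairs of nesting d contain long ones. Choose s such that pairs of nesting d+1 contain none of length s.

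The ruler has a pair (A,B) of nesting d, with its witnesses, as parameters. A state is a pair U⊆A, V⊆B. A step adds nonempty sets a and b, disjoint from U and V, such that

A=a⊔a\*, B=b⊔b\*, a∩↓b=∅, a\*⊆↓b, b\*⊆↑a, B⊆↑a\*.

Shrinking (A,B) to a standard example gives long paths, with singletons as a and b.

To express this by a formula, require only that A₀ and B₀ be disjoint convex sets, and that all other sets be downsets of A₀ or upsets of B₀, according to their side. All the conditions survive intersection with the antichains min A₀ and max B₀. So it suffices to compare paths in the antichain case.

Take two paths with common endpoints and with m and n steps. If m=0, then n=0. Otherwise, colour the added points by the steps of the second path. If n≥2(k(ms+1))ʰ, Claim 1 gives a standard example of length ms. Then s of its lower points lie in one set a of the first path. But (a,B)⊏(A,B), with witnesses a\* and b, contrary to the choice of s.

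So n is polynomially bounded in m, and we have a ruler. Therefore K omits standard examples. By Lemma 13, it also omits combs.

### A.2. Ladders and convex towers

Fix c≥1. A *scaffold* of length m in a convex set X is a sequence of downsets of X,

W_{−c} ⊆ … ⊆ W_{m+c} ≠ X,

with the following property for 0≤i≤m. Every point of X∖W_{i+c} is above a point of W_{i+c}∖W_{i−c} that is incomparable with the *layer* Wᵢ∖Wᵢ₋₁.

The definition has two immediate consequences.

- (a) W_{i−c}≠W_{i+c} for 0≤i≤m.
- (b) If x∈X∖W_{m+c}, then intersection with X∩↓x, or with (X∩↓x)∖W_{−c}, gives a scaffold of the same length in that set.

Long ladders give long scaffolds with c=2. Put Wᵢ=P∖(↑zᵢ∪↑zᵢ₊₁). The i-th layer lies in ↑zᵢ₋₁∖↑zᵢ, so it is incomparable with zᵢ. Also zᵢ∈Wᵢ₊₂∖Wᵢ₋₂, and every point outside Wᵢ₊₂ is above zᵢ.

If ladders are omitted, long convex towers also give long scaffolds for a fixed c: divide every summand into layers by Lemma 14. It remains to construct a ruler from long scaffolds.

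For convex sets, write X′⊏X if X′⊆X and some convex B⊆X satisfies

B∥X′ and X′⊆↓(X∩↑B).

Define nesting as before. It passes to convex subsets.

Nonempty sets have bounded nesting. Indeed, suppose that X_d⊏…⊏X₀, with witnesses Bᵢ. Starting from a point of X_d, choose t_d≤…≤t₁ with tᵢ∈Xᵢ₋₁, and bᵢ∈Bᵢ below tᵢ. Since bᵢ∥Xᵢ, these points form a dual comb.

Choose the largest d such that sets of nesting d carry long scaffolds. Choose N such that sets of nesting d+1 carry none of length N. The ruler has a set X of nesting d, with its witnesses, as parameters. A state is a window W_{i−c},…,W_{i+c} satisfying the scaffold condition, and a step shifts the window. This is expressible by Lemma 2, and there are long paths.

Let (Wᵢ) and (Vⱼ) be scaffolds of lengths m and n with the same first and last windows. By (b), assume that X has a greatest point. Each layer Wᵢ∖Wᵢ₋₁ with 1≤i≤m is then ⊏X, since the greatest point is above a point incomparable with it.

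Put C=N+2c. We claim that, for j+C≤n,

Wᵢ₋₁⊆Vⱼ implies Wᵢ⊆V_{j+C}.

Otherwise, take y∈Wᵢ∖V_{j+C}. By (b), the sequence Vⱼ,…,V_{j+C} gives a scaffold of length N in (X∩↓y)∖Vⱼ. This set lies in the i-th layer, contrary to the choice of N.

If n≥mC+2c, the claim gives Vₙ=Wₘ⊆V_{n−2c}, contrary to (a). So we have a ruler. Therefore K omits ladders and convex towers.

### A.3. Double rails

Assume (C2). By Lemma 17, K omits towers and forks. Suppose that it contains long double rails.

Take convex parameters X, Y, Z with X∩↓Y=Z∩↓X=∅. Call a downset U of X *marked* if

X∖U ⊆ ↑(Y∖↓U) and U ⊆ ↓(Z∖↑(X∖U)).

A *move* from a marked U to a marked U′ requires a downset U° with U⊆U°⊆U′ and

Y∩↓U′ ⊆ ↓U°, Z∩↑(X∖U) ⊆ ↑(X∖U°), X∖U′ ⊆ ↑(U′∖U).

Its *halves* are U°∖U and U′∖U°.

There are long sequences of moves. By Lemma 17, take a double rail with convex chains, keeping the yᵢ with i odd and the zᵢ with i even. A move leads from {x₁,…,x₂ᵢ} to {x₁,…,x₂ᵢ₊₂}, with one point in each half.

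Fix a large M. Take further parameters, downsets E₀⊆…⊆E_M≠X of X. A state consists of M downsets, the r-th lying between Eᵣ₋₁ and Eᵣ. A step makes one move in each of these M regions. There are still long paths.

Suppose that two paths with common endpoints have m and n>2m steps. In region r, let (Vⱼ) be the second path. Below any point of X∖Eᵣ, the last condition on moves gives a chain with one point in each Vⱼ∖Vⱼ₋₁. Choose these chains from region M downwards, so that their union is a chain.

In each region, two consecutive points p<p′ lie in the same half of a move U⊆U°⊆U′ of the first path. They are separated by a marked set Vⱼ.

Suppose that they lie in U′∖U°. There is y∈Y∖↓Vⱼ below p′, and y is also below some q∈U°. Then q∉Vⱼ, whereas p∈Vⱼ∖U°. So p∥q. We have obtained

p,p′,q∈Eᵣ, p<p′, p∥q, y<p′, y<q, y∉↓Eᵣ₋₁.

The other half gives the order-dual configuration, using Z.

By symmetry and Ramsey's theorem, we get a long homogeneous sequence (pᵣ,p′ᵣ,qᵣ,yᵣ) of the displayed kind. Here yᵣ≤p′ₛ iff r≤s. Since combs are omitted, (yᵣ) is an increasing chain. Then yᵣ≤qₛ iff r≤s, so (qᵣ) is an increasing chain for the same reason.

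If pᵣ<qₛ and qᵣ<pₛ for all r<s, the pairs {pᵣ,qᵣ} form a tower. Otherwise, one of the chains (pᵣ), (qᵣ) has no point below a point of the other. Then (y₂ᵣ)⇝(p₂ᵣ₊₁) and (y₂ᵣ)⇝(q₂ᵣ₊₁) form a fork.

Both are impossible for large M. Hence n≤2m, and we have a ruler. This contradiction completes the proof. □

## Appendix B. The proof of Theorem 18

By Lemma 13, K omits combs. By Lemma 12, induced paths in its comparability graphs have bounded length, since such paths have height at most two.

A *module* is a set to whose points every outside point has the same order relation. A poset with at least three points is *prime* if its only nonempty modules are the singletons and the whole poset.

We use Gallai's modular decomposition [10]. Every finite poset has a canonical tree of modules, with the whole poset as root and singletons as leaves. The children of an inner node partition it, and their quotient is an antichain, a chain or a prime poset. The children are connected in the first case and co-connected in the second. Since the tree is canonical, g permutes its nodes. For a node M, either gM=M or gM is disjoint from M. Put M̂=M∪gM.

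We bound the height of this tree, describe its prime quotients, and then assemble sums and stacks.

### B.1. Rank

Let rk(X) be the greatest length of a comb in X plus the greatest length of a dual comb in X. Ranks are bounded. We use the following observation and its dual.

(†) If X′⊆X, and u,z∈X satisfy u<z, u<X′ and z∥X′, then rk(X′)<rk(X).

Indeed, every comb in X′ extends by c₀=u and t₀=z.

Let M be a module of a connected set X, and suppose that some point of X is incomparable with M. Choose such a point z at distance two from M, with a common neighbour u. Then (†) gives rk(M)<rk(X).

Consequently the rank decreases within every three steps down the modular tree. Indeed, it decreases in one step from a prime node, and in two steps from a chain node, while an antichain node has connected children. So the tree has bounded height.

**Lemma B.1.** *A connected and co-connected subposet X with |X|≥2 has a partition into boundedly many sets, convex in X, whose components have rank less than rk(X).*

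**Proof.** By Lemma 14, it suffices to partition the set I₀ of points incomparable with a given z∈X. We use the path argument of Gyárfás [12].

We construct convex sets I₀⊇I₁⊇⋯. Each component C of Iⱼ has an induced comparability path u₀=z, u₁, …, uⱼ₊₁ outside C, of which exactly the last point has a neighbour in C. For j=0, this follows from the connectedness of X.

Let C° be the set of points of C comparable with uⱼ₊₁. If uⱼ>uⱼ₊₁, they are all above uⱼ₊₁, since uⱼ∥C. Thus C° is an upset of C, and rk(C°)<rk(X) by (†). The other case is dual.

Remove the union of the sets C° to obtain Iⱼ₊₁. Both this union and Iⱼ₊₁ are convex. For each component of C∖C°, extend the path by a neighbour in C°. Induced paths have bounded length, so Iⱼ is empty for a bounded j. □

### B.2. Prime quotients

A *chain forest* is a convex set whose components are chains.

**Lemma B.2.** *Every prime quotient Q has a partition into boundedly many chain forests.*

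**Proof.** The poset Q is isomorphic to a subposet of a member of K. We prove the assertion for convex X⊆Q whose components have rank at most r, by induction on r. Partitions of different components can be merged, so assume that X is connected.

Write X=β₁⊕…⊕βₘ with co-connected summands. Only boundedly many summands are nontrivial. To see this, let m≥2. A nontrivial βᵢ is not a module of Q, so some yᵢ∉X distinguishes an incomparable pair xᵢ, x′ᵢ in it.

Up to duality, many such summands give xᵢ<yᵢ and x′ᵢ≮yᵢ. Then xⱼ<yᵢ iff j≤i, and convexity shows that no yᵢ is below a point of X. A homogeneous subsequence gives a comb or a railed tower, a contradiction.

Each run of singleton summands is a convex chain. A disconnected summand has components of smaller rank, by the observation on modules. A connected nontrivial summand is handled by Lemma B.1. Now apply induction. □

Let M have a prime quotient, and let Q be the quotient of M̂ by the children of M and gM. By Lemma B.2 and common refinement, partition Q into boundedly many chain forests that are permuted by g, each within the quotient of M or of gM. Call their components *threads*.

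A *gap* is a pair x<x′ of consecutive points of a thread. A point outside the thread *splits* the gap if it distinguishes x from x′. It is an *upper* splitter if it is above x but not above x′, and a *lower* splitter in the dual case. By primeness, every gap has a splitter. By convexity, an upper splitter is below no point of the thread, and dually.

**Lemma B.3.** *The following hold for every thread C.*

1. *Among splitters of sufficiently many distinct gaps of C, many are of one kind and form an increasing sequence on one thread.*
2. *There are no long sequences (yᵢ), (zᵢ) of splitters, on two different threads, with gap(yᵢ)≤gap(zᵢ)<gap(yᵢ₊₁).*
3. *All but boundedly many gaps of C have exactly one splitter.*

**Proof.** (1) Take splitters of one kind in one chain forest. A large antichain among them gives a comb or its dual. So many form a chain, which increases with the gaps and lies on one thread.

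(2) Make the sequences homogeneous, and let cᵢ be the lower point of gap(yᵢ). Either sequence (wᵢ) gives a rail (cᵢ)⇝(wᵢ) if it consists of upper splitters, and a rail (wᵢ₋₁)⇝(cᵢ) otherwise.

Opposite kinds give a double rail. Equal kinds give a fork or its dual. Indeed, comparabilities in both directions between the sequences would give y₁<z₂<y₃, contrary to convexity.

(3) Suppose that many gaps xᵢ<x′ᵢ have two splitters yᵢ, zᵢ. By (1) and (2), assume that they all lie on one thread Y. They are of the same kind, since otherwise a point of C lies between two points of Y. By symmetry, let them be upper splitters with yᵢ<zᵢ.

No point of C splits the gap of Y immediately above yᵢ. So this gap has a splitter wᵢ outside C, and by (1) many wᵢ lie on one thread. But x′ᵢ splits a gap of Y between zᵢ and yᵢ₊₁. The sequences (wᵢ) and (x′ᵢ) contradict (2) for Y. □

A *square* consists of gaps x<x′ and y<y′ such that y is the only splitter of the first, y is an upper splitter, and x′ is the only splitter of the second. These gaps are its *lower* and *upper sides*.

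All but boundedly many gaps of a thread are sides of squares. Otherwise, up to duality, many gaps x<x′ that are not sides have a unique upper splitter y, and these splitters lie on one thread. By Lemma B.3(3), one of them begins a gap y<y′ with a unique splitter. Since y′ does not split x<x′, we have x′<y′. So that splitter is x′, and we have a square after all.

Along a thread, a lower side is adjacent to an upper side only boundedly often. Otherwise Lemma B.3(1) gives interleaved splitters of opposite kinds on two threads. These threads differ by convexity, contrary to Lemma B.3(2).

Consecutive lower sides have consecutive upper sides, and dually. Indeed, if x<x′ is paired with y<y′ and the next gap is x′<x″, then x″≮y′, since x″ does not split y<y′. So y′ splits that next gap.

Thus maximal runs of sides pair up into rails X⇝Y in which every outside point has one order relation to all of X, and one to all of Y. Call such a rail a *ribbon*, and call the pairs (xᵢ,yᵢ) its *rungs*. Any interval of rungs is again a ribbon.

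Delete the first and last rungs of the ribbons just found, which makes them disjoint. Replace each g-invariant ribbon by its two halves, dropping a middle rung if there is one. Discard ribbons with fewer than two rungs. We obtain disjoint ribbons, paired by g. Each thread meets boundedly many of them and has boundedly many points outside them.

### B.3. Assembling sums and stacks

We first simplify the recognition of sums. Suppose that a g-closed subposet is partitioned into g-closed pieces, with boundedly many colours that are convex within pieces. Suppose also that the order between different pieces depends only on colours. Then it is a k-sum of these pieces for a bounded k.

Indeed, let a-points be below b-points of other pieces. Pieces containing an a-point that is not below one of their b-points give a standard example, with one pair from each piece. So there are boundedly many such pieces, and we give each its own copy of the colours.

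We now prove, by induction up the modular tree, that M̂ lies in D(k,d) for bounded k and d. Leaves are immediate. If the quotient of M is an antichain, then M̂ is a sum of the sets N̂ for the children N of M.

*Chain quotient.* Consider all children of M if gM≠M, and those strictly before the middle otherwise. Since convex towers are omitted, runs of non-singleton children have bounded length. Let A be the stretch from the first singleton child to the last, or the empty set if there is none.

If A is nonempty, then A∪gA is a stack over a one-point poset, with the singleton children as even rows. Each piece is a sum of boundedly many sets N̂. Finally, M̂ is a sum of A∪gA and boundedly many further sets N̂.

*Prime quotient.* Divide Q into *units*: the sets R∪gR for the ribbons R, and the remaining g-orbits. From each unit R∪gR keep x₁, y₁, gx₁ and gy₁ as representatives of its four chains. Let every other point represent itself.

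The set Q₀ of representatives has bounded height, because each thread contains boundedly many of them. The order between different units is determined by the representatives.

The graphs Γ(Q₀) have bounded shrub-depth. To see this, choose a point in each corresponding child, compatibly with g whenever g moves the child, and close the chosen set under g. This set has bounded height, and its graph contains Γ(Q₀) as an induced subgraph. So Lemma 12 applies. Fix a tree-model of bounded depth with boundedly many labels.

Call a unit *broken* at a node v if its vertices lie below v, but not below one child. Only boundedly many units are broken at any node. Indeed, the vertices of a unit are connected by edges of three kinds:

(x,0)(x,1), (x,1)(gx,1), and (x₁,0)(y₁,0).

If many edges of one kind cross v, apply Lemma A.1. Its conclusion is impossible for the first two kinds, which are matchings. For the third kind it gives many ribbons Xⁱ⇝Yⁱ with Xⁱ<Yʲ for i≠j. The second points of the Xⁱ and the first points of the Yⁱ then form a long standard example.

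Let Pᵥ be the preimage in M̂ of the units whose vertices lie below v. Partition Pᵥ into the corresponding sets for the children of v and the preimages of the broken units. Colour points of broken units by their representatives. Colour every other point by the label of (q,0), where q is its representative, and by the order relations of q to the representatives of broken units.

These boundedly many colours determine the order between pieces. They are convex, since each is a union of pairwise incomparable convex sets. So Pᵥ is a sum of these pieces. The tree-model has bounded depth, and Pᵥ is empty at its leaves. It therefore remains to treat the preimage of one unit.

The preimage of an orbit is a set N̂, which is covered by induction. So consider a ribbon, and let Xᵢ and Yᵢ be the children at its i-th rung. All but boundedly many of them are chains, since otherwise we obtain a long railed tower or its dual. Cutting at the exceptional rungs is a sum with boundedly many pieces. We may thus assume that all Xᵢ and Yᵢ are chains.

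Set aside X₁∖{max X₁} and Yₘ∖{min Yₘ}, where m is the last index. Take the sets {max Xᵢ, min Yᵢ} as even rows. Between two of them put the odd row

(Yᵢ∖{min Yᵢ}) ∪ (Xᵢ₊₁∖{max Xᵢ₊₁}).

With its g-image, this is a stack over a two-element chain.

Its pieces, and the parts set aside together with their images, are sums of at most two sets C∪gC, where C is a chain uniformly related to gC. Each nonempty set of this form is a stack with empty pieces. This completes the induction. Since the modular tree has bounded height, K has finite depth. □
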